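# Blind Spots of the Knowledge-based SVM Far from the Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks where the knowledge-based SVM of Chen and Gao makes its remaining mistakes. We take a Gaussian kernel of fixed width, $m$ uniform samples on the sphere $S^d$ with noisy labels, and an expert's region defined by thresholding one feature. For $d\ge8$ and every polynomial regularization schedule, with probability tending to one, the classifier misses a band of inputs next to the deepest point of that region, and its scores there tend to $-\infty$. Such blind spots first occur at $d=4$ or earlier, and they do not occur at $d=2$. For $d\ge3$ and most sample sizes, the largest score has exact order $(\log m/\log\log m)^{d-3}$. Except when the costs are exactly balanced at the boundary, the loss of utility has exact order $\log\log m/\log m$.

## 1. Introduction

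Classifiers are often used where some mistakes matter more than others. Lin et al. (2002) adapted support vector machines (SVMs) to unequal class costs. Chen and Gao (2018) further allowed an expert to name a region $\mathcal A_+$ in which false negatives are especially costly. Their motivating example is the diagnosis of patients whose test results lie far outside the safe range.

However, the guarantees for this model concern averages. Chen and Gao proved that its utility converges to the optimum, at a logarithmic rate for a fixed Gaussian kernel on the cube, following Wu and Zhou (2006). Smale and Zhou (2003) showed that logarithmic approximation errors are inherent in such kernels. This gives no lower bound for classification, since a poor approximation can have the correct sign. Indeed, Cabannes and Vigogna (2023) obtained exponential rates for SVMs under a source condition. Steinwart and Scovel (2007) obtained polynomial rates by shrinking the kernel width.

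Thus we ask: **which patients in the expert's region are still missed when the sample is large?** One would expect only the borderline cases. We show that they can include patients arbitrarily close to the most extreme case, even though the inputs are uniform and the optimal classifier is linear. The dependence on dimension is as follows.

- For $d=2$, all mistakes move to the boundary.
- For $d=3$, the scores stay bounded, but they fail to converge to their target at one or both of the points farthest from the boundary.
- For $d\ge4$ and most sample sizes, arbitrarily large scores of the wrong sign occur near one of these two points. For $d\ge8$ they occur near both, for all large sample sizes.

The closest earlier result is the Pinsky phenomenon (Pinsky et al., 1993; Pinsky, 1994). Fourier partial sums of the indicator of a ball fail to converge at its center in dimension three and above. That result concerns a linear projection with explicit coefficients. The SVM is nonlinear and has no such formula, so we use a dilation identity in the manner of Pohozaev (1965).

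Section 2 recalls the model and some classical inequalities. Section 3 analyzes the regularization and sample errors and then proves the main results, Theorems 9, 10 and 11. Section 4 discusses their scope, and Section 5 concludes.

## 2. Background

### 2.1 Notations and Preliminaries

Let $X=S^d\subset\mathbb R^{d+1}$ with $d\ge2$, and let $\rho_X$ be the uniform distribution. Write $t=\cos\theta$ for the first coordinate of $x$. We call $t=1$ the **upper pole** and $t=-1$ the **lower pole**. The density of $t$ is $w(t)=c_d(1-t^2)^{(d-2)/2}$. For functions of $t$, put
$$\langle g,h\rangle=\int_{-1}^1ghw\,dt,\qquad \|g\|_1=\int_{-1}^1|g|w\,dt .$$
Let $\Pi_n$ denote the polynomials of degree at most $n$, and let $p_k$ be the orthonormal polynomials for $w$. Their zeros lie in $(-1,1)$ and interlace, and their leading coefficients have order $2^k$. Each fixed derivative of $p_k$ is bounded on $[-1,1]$ by a polynomial in $k$ (Szegő, 1975).

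We use the following classical inequalities (DeVore and Lorentz, 1993; Szegő, 1975).

- **Jackson.** A fixed function with Lipschitz derivative on $[-1,1]$ is uniformly within $O(n^{-2})$ of $\Pi_n$. For a fixed step function $g$ with $|g|\le1$, some $q\in\Pi_n$ satisfies $|q|\le1$ and $\int_0^\pi|g-q|\,d\theta=O(1/n)$.
- **Bernstein and Markov.** A trigonometric polynomial $Q$ of degree $n\ge1$ satisfies $\|Q'\|\le n\|Q\|$ in $L^1$ and $L^\infty$ of the circle, and $\|Q\|_\infty\le O(n)\int|Q|$. For $q\in\Pi_n$ we have $\|q'\|_\infty\le n^2\|q\|_\infty$.
- **Nikolskii.** For fixed $\alpha\ge-1/2$ and $q\in\Pi_n$,
$$\|q\|_\infty\le O(n^{2\alpha+2})\int_{-1}^1|q|(1-t^2)^\alpha dt. \tag{1}$$

### 2.2 The Knowledge-based SVM

Given costs $c^+,c^->0$ and $\hat c\ge1$, put $W(x,-1)=1$. Put $W(x,1)=\hat c\,c^-/c^+$ on $\mathcal A_+$ and $W(x,1)=c^-/c^+$ elsewhere. The **utility** of a classifier $g$ and the **generalization error** of a score $h$ are
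$$\mathcal U(g)=-\mathbb E\big[W(x,y)\mathbf 1(g(x)\ne y)\big],\qquad \mathcal E(h)=\mathbb E\big[W(x,y)(1-yh(x))_+\big].$$
The loss displayed by Chen and Gao also weights negative samples by $c^-/c^+$. We use the weight 1, as their utility and their derivation of the optimal classifier do.

Let $\eta=\Pr(y=1\mid x)$, $u_+=W(\cdot,1)\eta$ and $u_-=1-\eta$. The optimal classifier is $f_q=\operatorname{sgn}(u_+-u_-)$, and
$$\mathcal U(f_q)-\mathcal U(g)=\int|u_+-u_-|\,\mathbf 1(g\ne f_q)\,d\rho_X. \tag{2}$$

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K(x,x')=\exp(-|x-x'|^2/\sigma^2)$. Let $\mathcal E_{\mathbf z}$ be the empirical version of $\mathcal E$ on $m$ independent samples. The **knowledge-based SVM** $f_{\mathbf z}$ and its population version $f$ minimize, respectively,
$$\Phi_{\mathbf z}(h)=\mathcal E_{\mathbf z}(h)+\frac{\|h\|_K^2}{2C},\qquad \Phi(h)=\mathcal E(h)+\frac{\|h\|_K^2}{2C}.$$
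The **regularization error** is $\mathcal D(C)=\Phi(f)-\mathcal E(f_q)$. Throughout, $\sigma>0$ is fixed and $C=m^\gamma$ for an arbitrary fixed $\gamma>0$.

### 2.3 The Gaussian Kernel on the Sphere

The eigenvalue of $K$ on spherical harmonics of degree $k$ is $\lambda_k=c_{d,\sigma}I_{k+(d-1)/2}(2/\sigma^2)$, where $I$ is the modified Bessel function (Minh et al., 2006). Hence $\lambda_k$ decreases and
$$\lambda_{k+1}/\lambda_k\asymp 1/(k+1). \tag{3}$$
Let $N$ be the largest $k$ with $C\lambda_k\ge1$. Then
$$N\sim\gamma\log m/\log\log m .$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the distribution, the costs, $\sigma$ and $\gamma$, but not on $m$. We always take $m$ large. A quantity is **negligible** if it is $O(N^{-L})$ for every $L$.

## 3. Locating the Errors of the Knowledge-based SVM

We first describe the prior knowledge. We then study $f$ and show that $f_{\mathbf z}$ is uniformly close to it. Finally, a dilation identity locates the errors.

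### 3.1 Prior Knowledge

The expert's region is $\mathcal A_+=\{t\ge a\}$, where $a=\cos\theta_a\in(-1,1)$. The upper pole is thus the most extreme patient.

**Assumption 1.** The function $\eta$ depends only on $t$ and is Lipschitz on each of $[-1,a)$ and $[a,1]$. For some $\delta>0$,
$$u_+\ge\delta,\qquad u_-\ge\delta,\qquad (u_+-u_-)\operatorname{sgn}(t-a)\ge\delta .$$

This assumption is in force from now on, so $f_q=\operatorname{sgn}(t-a)$. For example, take $\eta\equiv1/4$, $c^+=c^-$ and any $\hat c>3$. In this example the positive decision is due entirely to the expert.

### 3.2 The Regularization Error

The functional $\Phi$ is strictly convex and invariant under rotations fixing the poles. Hence $f=\sum\hat f_kp_k$ is a function of $t$. Put
$$e=f-f_q,\qquad b_k=\hat f_k/\sqrt{C\lambda_k},\qquad P=\|f\|_K^2/C=\sum b_k^2 .$$
Let $\Gamma(t,\zeta)$ be $u_+(1-\zeta)_++u_-(1+\zeta)_+$ minus its value at $\zeta=f_q(t)$. It is convex in $\zeta$, and $\Gamma(t,\zeta)\asymp|\zeta-f_q(t)|$ by Assumption 1.

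Let $J\in\Pi_{\lfloor N/2\rfloor}$ be Jackson's approximation of $f_q$. By (3), $\|J\|_K^2/C\le1/(C\lambda_{\lfloor N/2\rfloor})$ is negligible. Comparing $f$ with $J$ gives
$$\|e\|_1+P\lesssim\mathcal D(C)\lesssim1/N. \tag{4}$$

By (3), $f$ is entire, and $|f|\lesssim\sqrt C$ on each fixed disc. By (4) it is not constant. Therefore $s(t)=\partial_\zeta\Gamma(t,f(t))$ exists at all but finitely many points. It has the sign of $e$, and $\delta\le|s|\lesssim1$. Differentiating $\Phi$ gives
$$\int sh\,d\rho_X=-\langle f,h\rangle_K/C\quad(h\in\mathcal H_K),\qquad \hat s_k:=\langle s,p_k\rangle=-b_k/\sqrt{C\lambda_k}. \tag{5}$$

**Lemma 2.**

(a) For fixed $A$, the sum of $(k+1)^A|b_k|$ over $|k-N|\ge\sqrt N$ is negligible. The polynomial $\tilde f=\sum_{k\le2N}\hat f_kp_k$ differs negligibly from $f$ on $[-1,1]$, together with any fixed number of derivatives. The ratio $|\langle s,q\rangle|/\|q\|_1$ is negligible, uniformly over nonzero polynomials $q$ of degree at most $N-\sqrt N$.

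(b) If $h$ is fixed and has Lipschitz derivative, then $|\langle s,h\rangle|\lesssim N^{-2}$. For integers $1\le l<d/2$, we have $|\langle s,(1\mp t)^{-l}\rangle|\lesssim N^{2l-d}$.

(c) $\|e\|_1\asymp\mathcal D(C)\asymp1/N$.

**Proof.** (a) For $k\le N-\sqrt N$, (3) gives $C\lambda_k\ge(c_0N)^{\sqrt N}$ for some $c_0>0$, while $|\hat f_k|\le\|f\|_1\|p_k\|_\infty\le N^{O(1)}$. So $b_k$ and $\hat s_k$ are uniformly negligible in this range. For $k\ge N+\sqrt N$, we have $C\lambda_k\le(c_0N)^{-(k-N-1)}$ and $|\hat s_k|\lesssim1$. By (5), $|b_k|\lesssim\sqrt{C\lambda_k}$ and $|\hat f_k|\lesssim C\lambda_k$. The three claims follow.

(b) The first bound follows from (a) and Jackson's inequality. For the second, let $n=\lfloor N/d^2\rfloor$ and define a polynomial $\phi$ by
$$\phi(\cos\theta)=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^{2d}\lesssim\min\{1,(N\theta)^{-2d}\}. \tag{6}$$
Here $0\le\phi\le1$ and $\phi(1)=1$. Thus $(1-\phi)^l(1-t)^{-l}$ is a polynomial of degree at most $N/2$. Its $\|\cdot\|_1$ distance from $(1-t)^{-l}$ is at most $l\|\phi\,(1-t)^{-l}\|_1\lesssim N^{2l-d}$. Apply (a). The other pole is symmetric.

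(c) Integration by parts gives
$$\int_0^\pi f_q\sin^{2d}\theta\,\cos k\theta\,d\theta=2k^{-1}\sin^{2d}\theta_a\,\sin k\theta_a+O(k^{-2}).$$
This has modulus $\gtrsim1/N$ for $k=3N$ or for $k=3N+1$. The same integral with $\tilde f$ in place of $f_q$ vanishes. Hence $\|\tilde f-f_q\|_1\gtrsim1/N$, and (4) completes the proof. ∎

The next lemma controls test functions built from $f$.

**Lemma 3.** Fix an integer $r$. Suppose $q_k\in\Pi_{k-r}$ (so $q_k=0$ if $k<r$), and $|q_k(z)|\le A_k|p_k(z)|$ on $|z|=2$, where $A_k\lesssim k+N$. Then, up to a negligible term,
$$\Big|\sum_k\hat f_k\langle s,q_k\rangle\Big|\lesssim N^{-r/2}P\max_{|k-N|<\sqrt N}A_k .$$

**Proof.** By interlacing, $p_k/p_{k+1}$ is a constant of order one times a convex combination of functions $1/(z-t)$ with $|t|<1$. On $|z|=2$ we have $|z-t|\ge1$ and $\operatorname{Re}(z/(z-t))\ge2/3$. Thus $|p_k/p_j|\le B^{|k-j|}$ there, for a constant $B$.

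Cauchy's formula and orthogonality give
$$\langle q_k,p_j\rangle=\frac1{2\pi\mathrm i}\oint_{|z|=2}\frac{q_k(z)}{p_j(z)}\int_{-1}^1\frac{p_j(t)^2w(t)}{z-t}\,dt\,dz .$$
Hence $|\langle q_k,p_j\rangle|\le2A_kB^{|k-j|}$. By (5), $|\hat f_k\hat s_j|=|b_kb_j|\sqrt{\lambda_k/\lambda_j}$. Writing $j=k-r-l$ and using (3), we obtain a constant $B_1$ such that
$$|\hat f_k\langle s,q_k\rangle|\lesssim A_k(k+1)^{-r/2}|b_k|\sum_{l=0}^{k-r}\frac{B_1^l}{\sqrt{l!}}\,|b_{k-r-l}| .$$
The terms with $|k-N|\ge\sqrt N$ have negligible sum by Lemma 2(a). Apply the Cauchy–Schwarz inequality to the others. ∎

In applications we use that $|p_k'(z)|\le k|p_k(z)|$ and $|p_k(z)|\gtrsim2^k$ on $|z|=2$.

### 3.3 The Sample Error

**Lemma 4.** For every $\gamma>0$, $\|f_{\mathbf z}-f\|_\infty\to0$ in probability.

**Proof.** Put $\xi=m^{-1/(4d+4)}$ and $\tau=\sqrt\xi$. Note that $\exp(O(N))=m^{o(1)}$. Also $\|f'\|_\infty\le N^{O(1)}$, by (1) and Markov's inequality applied to $\tilde f$. The proof has three parts.

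*(1) The error $e$ has many separated sign changes.* By (4), each of $f\pm1$ has modulus at least 1 somewhere in $[-1,1]$. Jensen's formula then shows that $e$ has $O(\log m)$ zeros.

In the variable $\theta$, these zeros and $\theta_a$ cut $[0,\pi]$ into intervals. Call an interval long if its length is at least $\xi$. Define $\chi=\operatorname{sgn}e$ on long intervals, and extend $\chi$ over each run of short intervals from an adjacent long one. Then $\chi=\operatorname{sgn}s$ outside a set of length $O(\xi\log m)$. Within distance $O(\xi\log m)$ of any jump of $\chi$, the function $e$ takes each sign on an interval of length $\xi$.

Let $L$ be a large constant and $\Delta=1/(LN)$. Let $T$ be a maximal $(\Delta/L)$-separated set of jumps. We claim that $|T|>N-\sqrt N$.

Suppose otherwise. Split $T$ into maximal chains whose consecutive gaps are at most $\Delta$. The hull of a chain is the interval it spans, enlarged by $\Delta/L$ on each side within $[0,\pi]$. The hulls are disjoint and contain every jump.

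Let $q$ have a simple zero at $\cos\theta$ for each $\theta\in T$, omitting the last point of a chain when this is needed to match the parity of the number of jumps in its hull. After a choice of sign, $\operatorname{sgn}q=\chi$ outside the hulls. The trigonometric polynomial $Q=q(\cos\theta)\sin^{d-1}\theta$ has degree at most $N$.

If a chain has at least two points, every point of its hull $H$ is within $2\Delta$ of a zero of $Q$ in $H$. Hence $\int_H|Q|\le2\Delta\int_H|Q'|$. If the chain is a single point, let $H'$ be its $\Delta/2$-neighborhood in $[0,\pi]$. These neighborhoods are disjoint, and
$$\int_H|Q|\le\frac{2\Delta}{L}\sup_{H'}|Q|\le\frac4L\int_{H'}|Q|+\frac{2\Delta}L\int_{H'}|Q'| .$$
By Bernstein's inequality, the hulls carry a fraction $O(1/L)$ of $\int_0^\pi|Q|$. The set where $\chi\ne\operatorname{sgn}s$ carries a fraction $O(N\xi\log m)=o(1)$. For large $L$ this gives $\langle s,q\rangle\gtrsim\|q\|_1$, contradicting Lemma 2(a).

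The claim follows. Delete from $T$ the $O(1)$ points within $\Delta/L$ of $0$, $\theta_a$ or $\pi$. The remaining points are zeros of $e$.

*(2) The objective grows away from $f$.* Fix $0<\epsilon<1$. We claim that
$$\|h\|_\infty=\epsilon\quad\Longrightarrow\quad\Phi(f+h)-\Phi(f)>m^{-1/3}. \tag{7}$$
By (5),
$$\Phi(f+h)-\Phi(f)=\frac{\|h\|_K^2}{2C}+\int\big[\Gamma(t,f+h)-\Gamma(t,f)-sh\big]d\rho_X, \tag{8}$$
and the integrand is nonnegative.

Let $h_n$ be the projection of $h$ onto spherical harmonics of degree at most $n=\lfloor\vartheta N\rfloor$, where $\vartheta>0$ is fixed. The addition formula and (3) give
$$\|h-h_n\|_\infty\lesssim\|h\|_K\Big(\sum_{k>n}k^{d-1}\lambda_k\Big)^{1/2}=\|h\|_K\,m^{-\vartheta\gamma/2+o(1)}. \tag{9}$$
Suppose $h$ violates (7). Choose $\vartheta\in(0,1)$ with $(1-\vartheta)\gamma<1/12$. Then (8) and (9) give $\|h-h_n\|_\infty\le m^{-1/8}$. By Bernstein's inequality, $h_n$ is $2N$-Lipschitz along great circles.

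Suppose $|h_n(x_0)|\ge\tau$ at a point whose polar angle lies in $T$. Within distance $O(\xi\log m)$ of $x_0$ there is a ball of radius $\xi/2$ on which $e$ and $h_n(x_0)$ have opposite signs. On this ball, $e=o(\tau)$ and $h=h_n(x_0)+o(\tau)$. Convexity gives $\Gamma(t,f)\le se$, so the integrand in (8) is at least $-s(e+h)\gtrsim\tau$ there. The integral is then $\gtrsim\tau\xi^d\ge m^{-1/4}$, a contradiction.

Consequently, on each great circle through the poles, $|h_n|<\tau$ at $2n+1$ points that are $(\Delta/L)$-separated. Each trigonometric Lagrange basis function for these points is bounded by $(\pi L/\Delta)^{2n}/(n!)^2=\exp(O(N))$. Hence $\|h_n\|_\infty\le\tau m^{o(1)}\to0$. This contradicts $\|h\|_\infty=\epsilon$ and proves (7).

*(3) The empirical fluctuation is smaller.* Comparison with the zero function gives $\|f_{\mathbf z}-f\|_K\le B\sqrt C$ for a constant $B$. Let
$$\mathcal B=\{h:\|h\|_\infty\le1,\ \|h\|_K\le B\sqrt C\}.$$
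By (9) with large $\vartheta$, this class lies uniformly within $1/m$ of the $L^2(\rho_X)$ unit ball of a space of dimension $O(N^d)$. Symmetrization and contraction of Rademacher averages (Bartlett and Mendelson, 2002) give
$$\mathbb E\sup_{h\in\mathcal B}\big|(\Phi_{\mathbf z}-\Phi)(f+h)-(\Phi_{\mathbf z}-\Phi)(f)\big|\lesssim\sqrt{N^d/m}=o(m^{-1/3}).$$
If $\|f_{\mathbf z}-f\|_\infty>\epsilon$, the segment from $f$ to $f_{\mathbf z}$ contains a point $f+h$ with $h\in\mathcal B$ and $\|h\|_\infty=\epsilon$. By convexity, $\Phi_{\mathbf z}(f+h)\le\Phi_{\mathbf z}(f)$. By (7), the supremum above then exceeds $m^{-1/3}$. This event has probability $o(1)$. ∎

### 3.4 A Dilation Identity

Compressing the graph of $f$ toward $t=a$ would reduce the loss near the boundary. For most $m$, the kernel penalty is too weak to prevent this. Optimality then requires a compensating loss elsewhere, and we will find it at the poles.

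Put $G(t)=\Gamma(t,f(t))\asymp|e(t)|$. On each side of $a$, the function $G$ is Lipschitz, and $G'=sf'+O(|e|)$ almost everywhere because $u_\pm$ are Lipschitz. If $vw$ is absolutely continuous on $[-1,1]$, integration by parts yields
$$\langle s,vf'\rangle=\big[Gvw\big]_{-1}^1-\big(G(a+)-G(a-)\big)v(a)w(a)-\int_{-1}^1G\,(vw)'dt+O(\|ve\|_1). \tag{10}$$

**Lemma 5.** We have $P\lesssim N^{-2}$. If $d\ge3$, then $\|e/(1-t^2)\|_1\lesssim1/N$ and $\|f\|_\infty\lesssim N^{d-3}$. If $d=2$, then $|e(\pm1)|\lesssim1/N$ and $\|f\|_\infty\lesssim N$.

**Proof.** Take $v=t-a$. Apply Lemma 3 to $q_k=vp_k'-kp_k$ with $r=1$. Up to negligible terms,
$$\langle s,vf'\rangle=-\sum kb_k^2+O(\sqrt NP)=-(1+o(1))NP .$$
By (10) and (4),
$$(1+o(1))NP+\big[Gvw\big]_{-1}^1+(d-2)\int_{-1}^1G\,\frac{t(t-a)}{1-t^2}\,w\,dt=O(1/N).$$
The boundary term vanishes for $d\ge3$ and is comparable to $|e(1)|+|e(-1)|$ for $d=2$. Also $t(t-a)/(1-t^2)\ge c_0/(1-t^2)-O(1)$ for some $c_0>0$. This proves the bounds on $P$ and $e$.

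For the bounds on $\|f\|_\infty$, apply (1) to $\tilde f-J$, with $\alpha=(d-4)/2$ if $d\ge3$ and $\alpha=0$ if $d=2$. ∎

Now fix integers $0\le i,j<d/2$ with $i+j\in\{2,3\}$, and put $\omega=(1-t)^{-i}(1+t)^{-j}$. Define
$$M_+=\max_{0\le l<i}N^{-2l}|e^{(l)}(1)|,\qquad M_-=\max_{0\le l<j}N^{-2l}|e^{(l)}(-1)|,$$
where an empty maximum is zero, and let
$$Z=M_+N^{2i-d}+M_-N^{2j-d}.$$

**Lemma 6.** There is a constant $\epsilon_0>0$ such that
$$1/N\lesssim\|\omega e\|_1\lesssim Z \tag{11}$$
whenever $i+j=3$, and also whenever $i+j=2$ and $P\le\epsilon_0N^{-2}$.

**Proof.** Put $r=i+j-2$, $v=(t-a)(1-t^2)\omega$ and $\psi=(t-a)^2\omega$. Write $\{g\}$ for $g$ minus its principal parts at $\pm1$.

Both $\{vp_k'\}$ and $\{\psi p_k\}$ belong to $\Pi_{k-r}$. The subtracted coefficients grow polynomially in $k$. So on $|z|=2$ these polynomials are $O((k+1)|p_k|)$ and $O(|p_k|)$, respectively. Moreover, $\{\psi f_q\}$ is a fixed function with Lipschitz derivative. Lemmas 2(b), 3 and 5 give
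$$|\langle s,\{vf'\}\rangle|\lesssim N^{1-r/2}P+N^{-2},\qquad|\langle s,\{\psi e\}\rangle|\lesssim N^{-2}. \tag{12}$$

In the principal part of either $vf'$ or $\psi e$ at $1$, the coefficient of $(1-t)^{-l}$ involves only derivatives of $e$ of order at most $i-l$. It is therefore $O(M_+N^{2(i-l)})$. The analogous bound holds at $-1$. By Lemma 2(b), restoring the principal parts changes each pairing in (12) by $O(Z)$. Since $se\ge\delta|e|$,
$$|\langle s,vf'\rangle|\lesssim Z+N^{1-r/2}P+N^{-2},\qquad\|\psi e\|_1\lesssim Z+N^{-2}. \tag{13}$$

Next, $vw$ is absolutely continuous and vanishes at $a$ and $\pm1$, and
$$(vw)'=\big(1-t^2+O(|t-a|)\big)\omega w .$$
Use (10), the bound $1\lesssim(1-t^2)+|t-a|$, and the Cauchy–Schwarz inequality:
$$\|\omega e\|_1\lesssim|\langle s,vf'\rangle|+\|(t-a)\omega e\|_1\le|\langle s,vf'\rangle|+\|\omega e\|_1^{1/2}\|\psi e\|_1^{1/2}.$$
Together with (13), this gives
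$$\|\omega e\|_1\lesssim Z+N^{1-r/2}P+N^{-2}.$$
The left side is at least $\|e\|_1/8\gtrsim1/N$. If $r=1$, the last two terms can be absorbed by Lemma 5. If $r=0$, they can be absorbed when $\epsilon_0$ is small. ∎

**Definition 7.** A sample size $m$ is **regular** if $P\le\epsilon_0N^{-2}$.

A score $h$ has a **blind spot of order $\mu>0$** at the upper pole if $h(x)\le-c_0N^\mu$ whenever $\theta$ lies in some interval of length $c_0/N$ contained in $[0,1/(c_0N)]$. Here $c_0>0$ is independent of $m$. At the lower pole, replace $\theta$ by $\pi-\theta$ and $h$ by $-h$.

Every point of a blind spot is misclassified relative to $f_q$.

**Lemma 8.** The regular sample sizes have logarithmic density one. That is, the sum of $1/m$ over irregular $m\le M$ is $o(\log M)$.

**Proof.** Indicate the sample size by a subscript. Using the minimizer for $C_m$ as a competitor for $C_{m+1}$ gives
$$\mathcal D(C_m)-\mathcal D(C_{m+1})\ge\tfrac12(1-C_m/C_{m+1})P_m\gtrsim P_m/m .$$
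Hence $\sum_{m\ge M}P_m/m\lesssim1/N_M$. On $[M,M^2]$ we have $N_m\asymp N_M$. So the irregular sizes in this range have reciprocal sum $O(N_M)=o(\log M)$. Sum over the ranges with $M=2^{2^k}$. ∎

### 3.5 Error Analysis of the Knowledge-based SVM

**Theorem 9 (blind spots).** With probability tending to one as $m\to\infty$ through the indicated sample sizes, $f_{\mathbf z}$ has the following blind spots.

| Dimension | Sample sizes | Location | Order |
|---|---|---|---|
| $d\ge8$ | all | both poles | $d-7$ |
| $d\ge6$ | all | at least one pole | $d-5$ |
| $d\ge6$ | regular | both poles | $d-5$ |
| $d\ge4$ | regular | at least one pole | $d-3$ |

**Proof.** By Lemma 4 it suffices to consider $f$. We prove the following claim.

*If (11) holds, $M_+N^{2i-d}\ge Z/2$ and $d\ge2i+2$, then $f$ has a blind spot of order $d-1-2i$ at the upper pole.*

By (11), $M_+\gtrsim N^{d-1-2i}\to\infty$. Apply (1) to $(1+t)^3(\tilde f-J)$ with $\alpha=(d-2)/2-i$. Since $(1+t)^3(1-t^2)^\alpha\lesssim\omega w$, (11) gives
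$$\|(1+t)^3\tilde f\|_\infty\lesssim1+N^{d-2i}Z\lesssim M_+ .$$
Thus the functions
$$F_m(y)=\frac{(1+\cos(y/N))^3\,\tilde f(\cos(y/N))}{8M_+}$$
are uniformly bounded on $\mathbb R$. They are trigonometric polynomials in $y/N$ of degree at most $3N$, so $|F_m(y)|\lesssim\exp(3|\operatorname{Im}y|)$. By Montel's theorem, every sequence of sample sizes satisfying the hypotheses has a subsequence along which $F_m$ converges locally uniformly to an even entire function $F$.

The limit is not identically zero. Otherwise $\tilde f/M_+$ would tend to zero uniformly on the disc $|z-1|\le N^{-2}$, and Cauchy's estimates would contradict the definition of $M_+$.

Suppose $F\ge0$ on $(0,\infty)$. Then $F>0$ almost everywhere. So for almost every $y>0$ we have $f(\cos(y/N))\to+\infty$, and eventually $s(\cos(y/N))\ge\delta$. With $\phi$ from (6),
$$N^d\langle s,\phi\rangle=c_d\int_0^{\pi N}(s\phi)(\cos(y/N))\,\big(N\sin(y/N)\big)^{d-1}dy .$$
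The integrand is dominated in modulus by a multiple of $y^{d-1}\min\{1,y^{-2d}\}$. Also $\phi(\cos(y/N))$ has a limit that is positive almost everywhere. Fatou's lemma gives $\liminf N^d\langle s,\phi\rangle>0$, contradicting Lemma 2(a).

Hence $F$ is negative on an interval. Along the subsequence, $f(\cos(y/N))\le-c_0M_+$ on a fixed interval of positive $y$. The constants can be chosen uniformly: otherwise, sample sizes failing Definition 7 with $c_0=1,\frac12,\frac13,\dots$ would form a sequence with no such subsequence. The claim is proved.

The same argument applies at the lower pole, with $j$ in place of $i$. For each pair $(i,j)$, one of the two terms of $Z$ is at least $Z/2$. The rows of the table now follow from Lemma 6 with, respectively, the pairs $(3,0)$ and $(0,3)$; the pair $(2,1)$; the pairs $(2,0)$ and $(0,2)$; and the pair $(1,1)$. ∎

The next theorem shows that both the dimension and the order in the last row are optimal.

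**Theorem 10 (critical dimension).**

(a) Let $d\ge3$. With probability tending to one, $\|f_{\mathbf z}\|_\infty\lesssim N^{d-3}$. Along regular sample sizes, with probability tending to one, $|f_{\mathbf z}-f_q|\gtrsim N^{d-3}$ at one of the poles.

(b) Let $d=2$. For every $\epsilon>0$, $\sup_{|t-a|\ge\epsilon}|f_{\mathbf z}-f_q|\to0$ in probability.

**Proof.** Part (a) follows from Lemmas 4, 5 and 6, with $i=j=1$.

For (b), apply Lemma 3 to $(t-a)^2((t-a)p_k'-kp_k)$ with $r=-1$, and to $(k-N)(t-a)^2p_k$ with $r=-2$. Adding the results and using $P\lesssim N^{-2}$ gives
$$\langle s,(t-a)^3f'\rangle-N\langle s,(t-a)^2f\rangle=O(N^{-1/2}).$$
The first term is $O(1/N)$ by (10) and Lemma 5. Also $\langle s,(t-a)^2f_q\rangle=O(N^{-2})$ by Lemma 2(b). Hence
$$\|(t-a)^2e\|_1\lesssim N^{-3/2}. \tag{14}$$

Let $\psi=(t-a)^2/(1-t^2)$. The proof of (12) did not use $i,j<d/2$, so $\langle s,\{\psi e\}\rangle=O(N^{-2})$. Lemma 5 and Markov's inequality give $\|\{\psi e\}\|_\infty\lesssim N^3$. We may therefore restrict this integral to $I=\{|t|\le1-N^{-6}\}$ at a cost of $O(N^{-3})$. The principal parts of $\psi e$ are simple poles with coefficients $O(1/N)$. Restoring them gives
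$$\int_I\psi|e|\,dt\lesssim N^{-1}\log N .$$
Combine this with (14) by the Cauchy–Schwarz inequality, and use $\|e\|_\infty\lesssim N$ outside $I$:
$$\int_{-1}^1(t-a)^2|e|(1-t^2)^{-1/2}dt\lesssim N^{-5/4}\sqrt{\log N}.$$

Finally, choose $q\in\Pi_N$ uniformly within $O(N^{-2})$ of $(t-a)^2f_q$. Applying (1) with $\alpha=-1/2$ to $(t-a)^2\tilde f-q$ gives $\|(t-a)^2e\|_\infty\lesssim N^{-1/4}\sqrt{\log N}$. Lemma 4 completes the proof. ∎

Identity (10) also determines the learning rate. Let $g_+$ and $g_-$ be the limits of $|u_+-u_-|$ at $a$ from the right and from the left.

**Theorem 11 (exact learning rate).** If $d\ge2$ and $g_+\ne g_-$, then with probability tending to one,
$$\mathcal U(f_q)-\mathcal U(\operatorname{sgn}f_{\mathbf z})\asymp\frac{\log\log m}{\log m}.$$
The upper bound also holds when $g_+=g_-$.

**Proof.** When $\|f_{\mathbf z}-f\|_\infty\le1/2$, every misclassified point has $|e|\ge1/2$. The upper bound follows from (2), (4) and Lemma 4.

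For the lower bound, Lemma 3 with $q_k=p_k'$ gives $\langle s,f'\rangle=O(N^{-3/2})$. Taking $v=1$ in (10) and using Lemma 5, we obtain $G(a+)-G(a-)=O(1/N)$. If $|f(a)|\le1$, then $G(a\pm)=g_\pm(1\mp f(a))$, so
$$f(a)=\frac{g_+-g_-}{g_++g_-}+O(1/N).$$
Thus $|f(a)|\gtrsim1$ in every case.

By (1) with $\alpha=-1/2$, the polynomial $(1-t^2)^d(\tilde f-J)$ is bounded. Hence $(1-t^2)^d\tilde f$ is bounded, and Bernstein's inequality gives $|f'|\lesssim N$ near $a$. So $f$ keeps one sign and stays away from zero on $|t-a|\le c_0/N$, for some $c_0>0$. By Lemma 4 the same holds for $f_{\mathbf z}$, with probability tending to one. This sign is wrong on one side of $a$, and (2) gives the lower bound. ∎

## 4. Discussions

### 4.1 The Generality of the Results

In the example $\eta\equiv1/4$, $c^+=c^-$, Theorem 9 holds for every $\hat c>3$. Thus for $d\ge8$, no fixed increase in the expert's cost removes the missed diagnoses. Theorem 11 holds for every such $\hat c$ except $5$.

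The blind spots are not caused by scarce data. The bands we constructed are deterministic and have probability of order $N^{-d}$, so they contain $m^{1-o(1)}$ training points with high probability.

Assumption 1 also covers the ordinary SVM learning a halfspace whose labels are flipped with a fixed probability in $(0,1/2)$. There $g_+=g_-$. For $d\ge6$, Theorem 9 still bounds the excess misclassification error below by a multiple of $(\log\log m/\log m)^d$.

Our proofs use rotational symmetry, label noise, a fixed kernel width and $C=m^\gamma$. Since $N$ grows slowly, they do not predict the size of the effect at moderate $m$.

### 4.2 Comparisons to Other Results

The logarithmic rates of Wu and Zhou (2006) and Chen and Gao (2018) are upper bounds obtained through the hinge loss. Theorem 11 gives matching bounds for the classification loss itself, for a single fixed distribution with a linear optimal classifier. We know of no earlier bound of this kind for the Gaussian SVM.

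In the classical Pinsky phenomenon, the degree-$N$ partial sums oscillate at the center with amplitude $N^{(d-3)/2}$. The hinge loss has the same critical dimension and twice the exponent.

The excess hinge loss is comparable to an $L^1$ distance. For best $L^1$ approximation, Moskona et al. (1995) studied the Gibbs phenomenon at a jump. Nakatsukasa and Townsend (2021) showed that the error of unweighted polynomial approximation can be strongly localized near singularities. In our setting with $d\ge4$, unbounded errors appear where the target is locally constant.

Belkin (2018) emphasized the small effective dimension of smooth kernels, an idea used in Lemma 4. Karvonen and Oates (2026) describe other nonlocal effects of the Gaussian kernel, concerning the variance in Gaussian process regression.

## 5. Conclusion

Convergence of the utility does not ensure that the knowledge-based SVM protects the most extreme cases in the expert's region. With a fixed Gaussian kernel on the sphere, unbounded scores of the wrong sign appear exactly when $d\ge4$, and they appear next to the points farthest from the boundary. It remains open whether distant misclassifications with bounded scores occur for $d=3$, what the exact rate is when $g_+=g_-$, and which regions without rotational symmetry produce blind spots.
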